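\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lk}{\mathcal{L}_k}
\newcommand{\Lc}{\mathcal{L}_c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sync}[1]{\|\mathcal{S}_{\mathrm{#1}}\|_{\mathrm{sync}}^2}

\title{A Short Proof of the Coherence Formulas for Uniform
Linearized Power Networks with Distributed Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the loss of frequency coherence that follows a random load
step in a connected, linearized generator network. Andreasson,
Tegling, Sandberg and Johansson computed this loss under droop
control and under centralized (CAPI) and distributed (DAPI) averaging
PI control. They assumed uniform parameters and a communication
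Laplacian proportional to that of the grid. We give a short proof of
their theorem under the same hypotheses. An energy balance settles
the droop and CAPI cases. For DAPI control, two more inner products
produce the numerator and the denominator of the extra term in the
formula. No Lyapunov equation, integral table or Routh--Hurwitz test
is used. With uniform parameters, the energy balance also shows that
DAPI outperforms the other two controllers for every connected
undirected communication graph.
\end{abstract}

\section{Introduction}
After a change in load, the generators of an AC grid swing against
each other before they settle at a common frequency. Droop control
damps these swings, and secondary control then restores the nominal
frequency. Two standard secondary schemes are centralized averaging
proportional integral (CAPI) control and its distributed counterpart
(DAPI). Andreasson, Tegling, Sandberg and Johansson~\cite{ATSJ}
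compared the three controllers through the integrated squared
deviation of the frequencies from their mean. Their main result
\cite[Theorem~1]{ATSJ} evaluates this cost exactly for a linearized
network with uniform parameters and proportional Laplacians. Their
conclusions on scalability and tuning rest on it.

One way to obtain such formulas is to diagonalize the network, as
in~\cite{BG}, and solve a Lyapunov equation for each mode. This is
the method of~\cite{ATSJ} and of the related studies~\cite{TASS,TS}.
A DAPI mode has three states, so its Lyapunov equation has six
unknowns; that calculation is left to the reader in~\cite{ATSJ}.
Paganini and Mallada~\cite{PM} use the same method for a machine with
turbine dynamics, whose modes become DAPI modes after a change of
parameters. A second way is to substitute into a general expression
for the $\mathcal{H}_2$ norm of a third-order transfer function. The
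elimination then takes place in the proof of that expression, see
Jiang, Pates and Mallada~\cite[Lemma~2 and Remark~5]{JPM}.

Here we prove the theorem of~\cite{ATSJ} in full without this
elimination. A load step releases a known amount of energy into each
mode. Part of it is dissipated by the damping, and this part is
proportional to the cost. The rest is absorbed by the integral
controller, so only the ratio of the two parts has to be found. We
find it by multiplying the swing equation by the derivative of the
integral state, which makes all but two terms integrate to zero.

The tools are known. The modal reduction, including the observation
that CAPI acts only on the mean, is taken from~\cite{BG,ATSJ}.
Evaluating quadratic integrals by multiplying a differential equation
by derivatives of its solution is a classical device, often
attributed to Mandelstam; see~\cite{WT} for a systematic calculus.
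The link between energy and damping-weighted frequency costs
underlies the treatment of primary control effort in~\cite{PBD}.
Passivity and positive realness are standard routes to stability in
this setting~\cite{TBD,JPM}. Our contribution is to arrange these
tools so that the DAPI formula can be read off.

Section~\ref{sec:setup} fixes the model and the metric.
Section~\ref{sec:perf} contains the theorem and its complete proof.
Section~\ref{sec:general} applies the energy balance to general
communication graphs, and Section~\ref{sec:disc} compares the proof
with the earlier ones.

\section{Problem setup}\label{sec:setup}

\subsection{Definitions}
Let $1_n$ be the all-ones vector, $\Pi=I_n-\frac1n1_n1_n^T$ the
orthogonal projection onto $1_n^\perp$, and $|\cdot|$ the Euclidean
norm. For real signals on $[0,\infty)$ we write
\[
\ip{f}{g}=\int_0^\infty f(t)^Tg(t)\,\mathrm{d}t,
\qquad \|f\|^2=\ip{f}{f}.
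\]

\subsection{Droop controlled power system}
The grid is a connected undirected graph on $n\ge2$ generators, with
positive edge weights. Its Laplacian $\Lk$ has eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The phase angles
$\delta$ and frequency deviations $\omega$ follow the linearized
swing equation
\begin{equation}\label{eq:swing}
\dot\delta=\omega,\qquad M\dot\omega+D\omega+\Lk\delta=P^m+u .
\end{equation}
The positive diagonal matrices $M$ and $D$ hold the inertia and
damping coefficients, $P^m$ is a constant load, and $u$ is the
secondary input. Setting $u=0$ gives the droop controlled system
$\mathcal{S}_{\mathrm{droop}}$.

\subsection{CAPI controller}
In $\mathcal{S}_{\mathrm{CAPI}}$, one scalar integrator with
parameter $q>0$ serves all generators:
\[
u=-z1_n,\qquad q\dot z=\tfrac1n1_n^T\omega .
\]

\subsection{DAPI controller}
In $\mathcal{S}_{\mathrm{DAPI}}$, each generator has its own
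integrator:
\begin{equation}\label{eq:dapi}
u=-z,\qquad Q\dot z=\omega-\Lc z .
\end{equation}
Here $Q$ is positive diagonal, and $\Lc$ is the Laplacian of a
connected undirected communication graph with positive weights. We
also allow $\Lc=0$, which is decentralized PI control.

\subsection{Performance metric}
All states start at zero, and the load is random with
$\E\{P^m(P^m)^T\}=I_n$. This includes the standard Gaussian load
of~\cite{ATSJ}. The synchronization norm is defined by
\begin{equation}\label{eq:metric}
\|\mathcal{S}\|_{\mathrm{sync}}^2=\frac1n\,\E\,\|\Pi\omega\|^2 .
\end{equation}

\section{Evaluating performance}\label{sec:perf}
The two hypotheses of~\cite{ATSJ} are as follows.

\begin{assumption}[Uniform parameters]\label{as:uniform}
$M=mI_n$, $D=dI_n$ and $Q=qI_n$, where $m,d,q>0$.
\end{assumption}

\begin{assumption}[Proportional Laplacians]\label{as:prop}
$\Lc=\gamma\Lk$ for some $\gamma\ge0$.
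\end{assumption}

\begin{theorem}[Performance formulas~\cite{ATSJ}]\label{th:main}
Under Assumptions~\ref{as:uniform} and~\ref{as:prop},
\begin{equation}\label{eq:droopcost}
\boxed{\sync{droop}=\sync{CAPI}
=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_id}}
\end{equation}
and
\begin{equation}\label{eq:dapicost}
\boxed{\sync{DAPI}=\frac1{2n}\sum_{i=2}^n
\frac{1}{\lambda_id+
\frac{dq+\gamma\lambda_im}{\gamma dq+q^2+\gamma^2\lambda_im}}.}
\end{equation}
\end{theorem}

\begin{proof}
Let $v_2,\dots,v_n$ be an orthonormal basis of $1_n^\perp$ with
$\Lk v_i=\lambda_iv_i$, so that
$\|\Pi\omega\|^2=\sum_{i\ge2}\|v_i^T\omega\|^2$. Fix one pair
$(\lambda,v)=(\lambda_i,v_i)$ and put
\[
\theta=v^T\delta,\quad w=v^T\omega,\quad x=-v^Tu,\quad p=v^TP^m .
\]
Then $\E p^2=1$, $\dot\theta=w$, and
\begin{equation}\label{eq:mode}
m\dot w+dw+\lambda\theta+x=p .
\end{equation}
Under droop and CAPI control $u$ is a multiple of $1_n$, so $x=0$.
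Under DAPI control,
\begin{equation}\label{eq:ctrl}
w=q\dot x+\gamma\lambda x .
\end{equation}
It remains to compute $\|w\|^2$. We first take $\gamma>0$.

\emph{Convergence.} A characteristic root $s$ of the mode with
$\operatorname{Re}s\ge0$ would satisfy
\[
\lambda+s\Big(ms+d+\frac1{qs+\gamma\lambda}\Big)=0,
\]
where the fraction is absent for droop and CAPI control. This fails
at $s=0$. It also fails for $s\ne0$, since the left side divided by
$s$ has real part at least $d$. Hence $\theta-p/\lambda$, $w$, $x$
and their derivatives decay exponentially, and all integrals below
converge.

\emph{Energy balance.} Multiply \eqref{eq:mode} by
$\lambda w=\lambda\dot\theta$ and integrate. Since $w$ vanishes at
both ends and $\lambda\theta-p$ runs from $-p$ to $0$,
\begin{equation}\label{eq:energy}
\lambda d\,\|w\|^2+\lambda\ip{x}{w}=p^2/2 .
\end{equation}
For $x=0$ this gives $\|w\|^2=p^2/(2\lambda d)$, which
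proves~\eqref{eq:droopcost}.

\emph{The controller's share.} Under DAPI control, set
$a=dq+\gamma\lambda m$. Inserting \eqref{eq:ctrl}
into~\eqref{eq:mode} gives
\[
a\dot x+\lambda\theta=p-(1+\gamma\lambda d)x-mq\ddot x .
\]
Both $x$ and $\dot x$ vanish at $0$ and at $\infty$, where
$\dot x(0)=0$ follows from~\eqref{eq:ctrl}. So $\dot x$ is orthogonal
to constants, to $x$ and to $\ddot x$, and hence to the whole right
side. Since $\ip{\theta}{\dot x}=-\ip{w}{x}$, we obtain
\begin{equation}\label{eq:num}
\lambda\ip{x}{w}=a\,\|\dot x\|^2 .
\end{equation}
By \eqref{eq:ctrl} we have $\ip{\dot x}{w}=q\|\dot x\|^2$, and
therefore
\begin{equation}\label{eq:den}
\|w\|^2=q\ip{\dot x}{w}+\gamma\lambda\ip{x}{w}
=(q^2+\gamma a)\,\|\dot x\|^2 .
\end{equation}
With \eqref{eq:num} and \eqref{eq:den}, the balance
\eqref{eq:energy} reads
\begin{equation}\label{eq:final}
\Big(\lambda d+\frac{a}{q^2+\gamma a}\Big)\|w\|^2=\frac{p^2}{2}.
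\end{equation}

If $\gamma=0$, then $x=\theta/q$, and \eqref{eq:mode} is the droop
equation with $\lambda+1/q$ in place of $\lambda$. Thus
$(\lambda d+d/q)\|w\|^2=p^2/2$, which is again~\eqref{eq:final}.
Taking expectations and summing over the modes
proves~\eqref{eq:dapicost}.
\end{proof}

The proof identifies the inner fraction in~\eqref{eq:dapicost}: for
$p\neq0$ it equals $\lambda\ip{x}{w}/\|w\|^2$. Over the whole
transient, the integrator therefore absorbs as much energy as an
extra damper with coefficient $a/(\lambda(q^2+\gamma a))$ would.

\subsection{Implications for large networks}
Since $a\ge dq$, this extra damping is at least
$d/(\lambda(q+\gamma d))$. It is thus large in the modes with small
$\lambda$, which dominate the droop cost~\eqref{eq:droopcost}. This
explains the bound $\sync{DAPI}<(q+\gamma d)/(2d)$ of~\cite{ATSJ},
which does not depend on the size of the network.

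\section{General communication graphs}\label{sec:general}
To rank the controllers one needs only the sign of the controller's
share. This requires no common eigenbasis, so
Assumption~\ref{as:prop} can be dropped.

\begin{theorem}[Ranking without proportionality]\label{th:general}
Let Assumption~\ref{as:uniform} hold, and let $\Lc$ be the Laplacian
of any connected undirected graph with positive weights. Then
\[
\sync{DAPI}<\sync{droop}=\sync{CAPI}.
\]
\end{theorem}

\begin{proof}
The projection $\Pi$ commutes with both Laplacians. We may therefore
replace $\delta,\omega,z,P^m$ in \eqref{eq:swing} and \eqref{eq:dapi}
by their projections and work on $1_n^\perp$, where $\Lk$ and $\Lc$
are positive definite. For $\operatorname{Re}s\ge0$, the operator
\[
\Lk+s\big((ms+d)I+(qsI+\Lc)^{-1}\big)
\]
is invertible. Indeed, it equals $\Lk$ at $s=0$, and otherwise its
quotient by $s$ has Hermitian part at least $dI$. So
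$(\delta,\omega,z)$ tends exponentially to $(\Lk^{-1}P^m,0,0)$.

Take the inner product of the swing equation with $\omega$, and note
that $\ip{z}{\omega}=\ip{z}{\Lc z}$ by~\eqref{eq:dapi}. This gives
\[
d\,\|\omega\|^2+\ip{z}{\Lc z}=\tfrac12(P^m)^T\Lk^{-1}P^m .
\]
The term $\ip{z}{\Lc z}$ is nonnegative. If it vanishes, then
$z\equiv0$, so $\omega\equiv0$ by~\eqref{eq:dapi}, and the identity
forces the projected load to be zero. But the projected load
satisfies $\E|P^m|^2=n-1>0$, so $\E\ip{z}{\Lc z}>0$. Now take
expectations and divide by $nd$. The right side
becomes~\eqref{eq:droopcost}, which does not involve $\Lc$.
\end{proof}

\section{Discussion}\label{sec:disc}
In the earlier derivations, the work lies in finding the
$\mathcal{H}_2$ norm of
\[
\frac{qs+\gamma\lambda}
{mqs^3+(dq+\gamma\lambda m)s^2+(1+\lambda q+\gamma\lambda d)s
+\gamma\lambda^2}.
\]
One verifies stability, solves a Lyapunov equation or quotes a
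formula that encodes its solution, and then rearranges the resulting
rational function into the form~\eqref{eq:dapicost}. For example,
when $\gamma>0$, the summand of \eqref{eq:dapicost} can be recovered
from \cite[eq.~(35)]{PM} by setting $r=\gamma\lambda$ and
$\tau=q/(\gamma\lambda)$ there.

The proof above replaces the solution and the rearrangement by the
identities \eqref{eq:energy}, \eqref{eq:num} and \eqref{eq:den}. Like
a Lyapunov equation, they are linear relations among quadratic
integrals, but they are chosen so that one substitution finishes the
calculation. Identity \eqref{eq:num} supplies the numerator of the
inner fraction in~\eqref{eq:dapicost}, and \eqref{eq:den} supplies
its denominator. The balance \eqref{eq:energy} supplies the rest, for
all three controllers at once.

Both theorems use uniform parameters to separate the mean frequency
from the deviations around it. We make no claim about heterogeneous
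machines or the nonlinear swing equation.

\end{document}
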